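# Exact recovery from corrupted Fourier measurements beyond prime lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of an arbitrary $s$-sparse vector $x\in\mathbb C^n$ from $m$ random Fourier measurements, a random subset of which is grossly corrupted. Su stated that weighted $\ell_1$ minimization succeeds with $m\gtrsim s\log^2n$ when $n$ is prime. We give a deterministic polynomial-time decoder that needs only $m\gtrsim s\log s$ and works for every prime power $n$, including powers of two. It recovers all sparse signals simultaneously, for arbitrary corruption values and any corruption fraction below $1/2$. For powers of two, both the order $s\log s$ and the fraction $1/2$ are optimal. For corruptions with non-atomic distributions we treat every $n$ and every fraction below $1$. A change of decoder is necessary: at a constant corruption fraction the threshold of weighted $\ell_1$ minimization is of order $s^2\log n$, even for prime $n$ and the best weight. In particular, Su's theorem does not hold as stated.

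## 0. Introduction

Let $\omega=e^{2\pi i/n}$ and $(Fz)(t)=\sum_j z_j\omega^{jt}$, and let $F_\Lambda$ consist of the rows of $F$ indexed by a set $\Lambda$ of size $m$. If $\Lambda$ is random and $m\gtrsim s\log n$, a fixed $s$-sparse vector $x$ is with high probability the unique solution [3] of

$$\min_z\|z\|_1\quad\text{s.t.}\quad F_\Lambda z=F_\Lambda x. \tag{0.1}$$

When $k$ measurements are corrupted, the data are $b=F_\Lambda x+f$ with $f$ a $k$-sparse vector. The usual decoder is then

$$\min_z\ \|z\|_1+\theta\|b-F_\Lambda z\|_1,\qquad\theta>0. \tag{0.2}$$

Li [13] and Nguyen and Tran [15] proved that (0.2) tolerates a constant fraction of corruptions with $m\gtrsim s\log^2n$. Their signals are random, at least in sign. This leaves the following question.

**Q(0.1)** *Can an arbitrary sparse signal be recovered in polynomial time from a number of random Fourier measurements nearly linear in $s$, when a random constant fraction of them is corrupted?*

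Su [18] observed that Dirac combs obstruct (0.2). He assumed $n$ prime in order to exclude them, and his Theorem 1.1 asserts that (0.2) then succeeds with $m\gtrsim s\log^2n$. However, approximate combs exist for every $n$ (compare [2]), and we show that they defeat (0.2) as well. We answer Q(0.1) with another decoder. It uses fewer measurements than [18] asks for, and it works for lengths such as $2^\nu$ and $p^2$, where exact combs are present.

The best polynomial-time guarantee we know for arbitrary signals and a constant corruption fraction is due to Chen and De [4]. Their linear program uses $\tilde O(s^2\log n)$ measurements, for any fraction below $1/2$. For worst-case corruption locations, both the $\ell_1$ analysis of [1] and the sparse interpolation algorithms of [10] use a number of measurements governed by the product $sk$. For prime $n$, Tao's uncertainty principle [19] shows that the data determine $x$, but that principle fails for all composite $n$.

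Our proof uses no dual certificate. When $n$ is a power of $p$, every $n$-th root of unity is congruent to $1$ modulo $1-\omega$. Consequently the leading $(1-\omega)$-adic digit of the difference between $Fx$ and a suitable approximation lies in a code over $\mathbb F_p$ that *does not depend on the support of $x$*. We decode this digit, fit a new linear recurrence, and repeat.

Several ingredients are borrowed. Reduction modulo $1-\omega$ comes from proofs of Chebotarëv's theorem [19]. The code is a repeated-root code [14], and recurrences modulo prime powers were studied in [16]. The passage from complex to algebraic data adapts Frank and Tardos [6]. Lattice reduction was applied to noiseless regression in [7].

Section 1 states the results and Section 2 analyses the decoders. Appendix A lists the cited tools, Appendix B proves a probability estimate, and Appendices C and D treat (0.2).

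*Notations.* Indices range over $[n]=\{0,\dots,n-1\}$ and are read modulo $n$ in exponents. We write $S=\operatorname{supp}x$, and $F_{G,S}$ for the submatrix with rows $G$ and columns $S$. The standard basis vectors are $e_t$. We put $\mathbb K=\mathbb Q(\omega)$ and $\mathcal O=\mathbb Z[\omega]$, and store their elements in the power basis. The letters $c,C$ denote positive constants that may change from line to line. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, with $\omega$ given. No floor function is used.

## 1. Main results

The decoder is given $n$, $s$, $\Lambda$ and

$$b=F_\Lambda x+f,\qquad \|x\|_0\le s,\qquad \operatorname{supp}f\subseteq E\subseteq\Lambda. \tag{1.1}$$

It does not know the corrupted set $E$ or the clean set $G=\Lambda\setminus E$. Throughout, $n\ge3$ and $1\le s\le n$.

**Definition 1.1 (random model).** The set $\Lambda$ is uniform among the $m$-subsets of $[n]$, and $E$ is uniform among the $k$-subsets of $\Lambda$.

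**Theorem 1.1.** *Let $n$ be a power of a prime $p$, and let $D\ge1$ be the largest power of $p$ smaller than $4s$. Let $0\le\gamma<1/2$ and $0<\varepsilon<1$. Suppose that $k\le\gamma m$ and*

$$m\ge C_\gamma\big(s+D\ln(2D/\varepsilon)\big), \tag{1.2}$$

*where $C_\gamma$ depends only on $\gamma$. There are deterministic algorithms for which, with probability at least $1-\varepsilon$, the following hold simultaneously for all $x$ and $f$ satisfying (1.1).*

*(a) From $b$, the vectors $x$ and $f$ are computed exactly in $n^{O(1)}$ operations.*

*(b) From a rational $\eta>0$ and $b'\in\mathbb Q(i)^\Lambda$ with $\|b'-b\|_\infty\le\eta$, a Turing machine computes $x'$ with $\|x'-x\|_\infty\le2^{n^{O(1)}}\eta$. Its running time is polynomial in $n$ and the input length.*

**Theorem 1.2.** *Let $n$ be arbitrary, fix an $s$-sparse $x$, and suppose $m-k\ge Cs\ln n$. Assume that, given $(\Lambda,E)$, the values $f(t)$, $t\in E$, are independent and have non-atomic distributions. With probability at least $1-C/n$, a deterministic algorithm finds $E$ in $n^{O(1)}$ operations, and $x$ is the unique solution of (0.1) on the remaining rows.*

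**Theorem 1.3.** *Let $n$ be arbitrary.*

*(a) Suppose that*

$$m-2k\ge Cs\left(\sqrt{k\ln n}+\min\{s,\ln^3n\}\ln n\right), \tag{1.3}$$

*and set $\theta=16s/(m-2k)$. With probability at least $1-1/n$, for all $x,f$ satisfying (1.1), the unique minimizer of (0.2) is $x$.*

*(b) There is an $s$-sparse $x^\star$, depending only on $n$ and $s$, with the following property. With probability at least $0.99$, there is no $f$ and no $\theta<s/(200m)$ for which $x^\star$ minimizes (0.2) with data $F_\Lambda x^\star+f$.*

*(c) Let $k\ge1$, let $f$ have independent uniform $\pm1$ entries on $E$, and put $\ell=\min\{k,\ln(en/m)\}$. If $m<cs\sqrt{k\ell}$, then with probability at least $0.9$ there is no $\theta>0$ for which $x^\star$ is a minimizer.*

**Remark:**

- Condition (1.2) holds once $m\ge C_\gamma's\ln(2s/\varepsilon)$, independently of $n$.

- For fixed $p$ and $m\le n/2$, the order $s\ln s$ is necessary for recovering all signals, even when $k=0$. Let $D_0$ be the largest power of $p$ not exceeding $s$, and suppose $D_0\ge4$ and $m\le\frac18D_0\ln D_0$. A residue class modulo $D_0$ misses $\Lambda$ with probability at least $(1-2/D_0)^m\ge D_0^{-1/2}$. These events are pairwise negatively correlated, so by Chebyshev's inequality some class is missed with probability at least $1-D_0^{-1/2}$. Its indicator is the Fourier transform of a $D_0$-sparse vector, which cannot be distinguished from $0$.

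- The fraction $1/2$ is optimal for arbitrary values of $f$. If $k\ge m/2$, choose random disjoint sets $G,G'\subseteq\Lambda$ of size $m-k$. The data $b=1_{G'}$ fit $x=0$ with clean set $G$, and also $x=e_0$ with clean set $G'$. Theorem 1.2 passes this barrier for non-atomic corruptions, such as those with uniform phases and arbitrary nonzero moduli.

- Theorem 1.3 determines the threshold of (0.2) up to constants. It is $m\asymp s\sqrt{k\ln n}$ in the range $\ln^7n\le k\le m/3$, $m\le n^{0.99}$. If $k/m$ is a constant in $(0,1/2)$ and $C\le s\le n^{0.49}$, it is $m\asymp s^2\ln n$. Part (c) covers all weights, so it also settles the case of large weights left open in [18].

- In our normalization, the weight in [18, Theorem 1.1] satisfies $\theta\le(m\ln n)^{-1/2}$. By (b), it fails whenever $m<s^2\ln n/40000$, a range that the hypotheses of that theorem allow. There is a gap in Lemma 2.5.2 of [18]: an $\ell_2$ bound valid for the least-norm solution of an underdetermined system is asserted for every solution.

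- Theorems 1.1 and 1.2 concern exact or very precise data, and we make no claim of practical efficiency. Unlike [4], they do not cover dense noise of moderate size. With arbitrary corruption values, we leave Q(0.1) open for general composite $n$.

## 2. Proof roadmap of Theorem 1.1

Section 2.1 reduces the problem to data in $\mathcal O$ without enlarging either support. Section 2.2 gives a condition on $(G,E)$ under which one digit can be decoded. Section 2.3 computes successive digits of $Fx$, and Section 2.4 shows that polynomially many suffice. Theorem 1.2 uses only the first step and is proved in Section 2.5.

### 2.1 Passing to cyclotomic data

In this subsection $n$ is arbitrary. The first lemma is the decomposition of [6], with a tolerance added.

**Lemma 2.1.1.** *Let $w\in\mathbb R^d$, let $H\ge1$ be an integer, let $\tau\ge0$, and put $T=2^{d^2}(8H)^d$. In $\operatorname{poly}(d,\log H)$ operations one can find at most $d$ vectors $v_i\in\mathbb Z^d$ with $\|v_i\|_\infty\le T$, and reals $\lambda_i$, such that:*

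1. *$\|w-\sum_i\lambda_iv_i\|_\infty\le2T\tau$;*
2. *if $a\in\mathbb Z^d$, $\|a\|_1\le H$ and $|a\cdot w|\le\tau$, then $a\cdot v_i=0$ for every $i$.*

*For rational input, the $\lambda_i$ are rational and the bit complexity is polynomial.*

**Proof:** Let $M=\|w\|_\infty$, and stop if $M\le2T\tau$. Otherwise use bisection to approximate $w/M$ by a rational vector to within $1/(8HT)$. Lemma A.1 with accuracy $1/(8H)$ gives an integer $1\le q\le T$ and $v\in\mathbb Z^d$ with

$$\|v-qw/M\|_\infty\le1/(4H).$$

In particular $\|v\|_\infty\le q$. For $a$ as in item 2, we have $|a\cdot v|\le1/4+T\tau/M<1$, so $a\cdot v=0$.

Record $v$ and $\lambda=M/q$, and replace $w$ by $w-\lambda v$. This leaves $a\cdot w$ unchanged. Wherever $w_j/M\in\{0,\pm1\}$, integrality forces $v_j=qw_j/M$. Hence the support of $w$ shrinks strictly, and there are at most $d$ rounds. For rational input, each round multiplies a common denominator by at most $T$. ∎

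Let $W=\{F_\Lambda z+h:\operatorname{supp}z\subseteq S,\ \operatorname{supp}h\subseteq E\}\subseteq\mathbb C^\Lambda$. This subspace contains $b$ and is unknown to the decoder.

**Lemma 2.1.2.** *From $b$ one can compute, in $n^{O(1)}$ operations, at most $n^2$ vectors $b_i\in W\cap\mathcal O^\Lambda$ of bit length $n^{O(1)}$ and reals $\mu_i$ with $b=\sum_i\mu_ib_i$. From $(b',\eta)$ one can compute such vectors, and rational $\mu_i$ with $\|b-\sum_i\mu_ib_i\|_\infty\le2^{n^{O(1)}}\eta$, in polynomial bit complexity.*

**Proof:** Choose a maximal independent set of columns of $F_{G,S}$, say $r$ of them. A vector $y$ lies in $W$ exactly when all minors of order $r+1$ vanish after $y|_G$ is appended to these columns. Thus $W$ is defined by equations

$$\sum_{t\in\Lambda}\sum_{j\in[n]}a_{t,j}\,\omega^jy(t)=0,\qquad a_{t,j}\in\mathbb Z,\quad\|a\|_1\le H:=(n+1)!. \tag{2.1.1}$$

Put $w_{t,j}=\operatorname{Re}(\omega^jb(t))$, with $j$ taken modulo $n$. For an array $v$, define $(\Phi v)(t)=\sum_j\omega^{-j}v_{t,j}$. Since $n\ge3$, we have $b=\frac2n\Phi w$. Apply Lemma 2.1.1 with $\tau=0$, and set $b_i=\Phi v_i$ and $\mu_i=2\lambda_i/n$.

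Multiply (2.1.1) for $y=b$ by $\omega^l$ and take real parts. This gives $\sum_{t,j}a_{t,j}w_{t,j+l}=0$ for every $l$. Each $v=v_i$ satisfies the same integer relations, so

$$\sum_{t,j}a_{t,j}\omega^j(\Phi v)(t)=\sum_l\omega^{-l}\sum_{t,j}a_{t,j}v_{t,j+l}=0.$$

Hence $b_i\in W$.

Given $(b',\eta)$, compute a rational array within $2\eta$ of $w$ and apply Lemma 2.1.1 to it with $\tau=2H\eta$. The same argument gives $b_i\in W$, and the error is at most $4\eta+8TH\eta$. ∎

### 2.2 Decoding one digit

In Sections 2.2–2.4, $n$ is a power of $p$ and $4s\le n$. The latter follows from (1.2). Thus $4s\le pD$ and $pD$ divides $n$.

Call a residue class modulo $pD$ a *cell*. Each class modulo $D$ is a union of $p$ cells. For a cell $J$, put

$$\xi(J)=\operatorname{sign}\big(|G\cap J|-|E\cap J|\big)\in\{-1,0,1\}.$$

**Definition 2.2.1.** The pair $(G,E)$ is *decodable* if, in every class modulo $D$, the sum of $\xi(J)$ over its $p$ cells is at least $2s/D$.

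Appendix B shows that under (1.2) this holds with probability at least $1-\varepsilon$. The rest of the proof is deterministic and assumes decodability.

A polynomial $P=\sum_iP_iX^i$ acts on a sequence $y$ on $[n]$ by

$$(Py)(t)=\sum_iP_i\,y(t+i),\qquad0\le t<n-\deg P.$$

If $P$ annihilates $y$, so does every multiple of $P$. Define the code

$$\mathcal C=\{y\in\mathbb F_p^n:(X-1)^{2s}y=0\}.$$

**Lemma 2.2.1.** *Any $y\in\mathcal C$ can be computed in polynomial time from any word in $\mathbb F_p^\Lambda$ that agrees with $y$ on $G$. In particular, the only codeword vanishing on $G$ is zero.*

**Proof:** Let $h=\lceil2s/D\rceil\le p$. In characteristic $p$ we have $(X^D-1)^h=(X-1)^{Dh}$, and this polynomial annihilates $y$. So for each $0\le a<D$, the sequence $i\mapsto y(a+Di)$ has vanishing $h$-th differences. By Newton's formula it is a combination of the $\binom il$ with $l<h\le p$. Therefore

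$$y(a+Di)=q_a(i\bmod p)$$

for some $q_a\in\mathbb F_p[X]$ of degree less than $h$. The $p$ cells in the class of $a$ correspond to the $p$ evaluation points of $q_a$.

Assign to each cell the value carried by a strict majority of its samples. Discard the cell if there is no such value. A cell with $\xi=1$ receives the correct value, and a cell with $\xi=0$ cannot receive a wrong one. In each class, the number of correct cells minus the number of wrong cells is therefore at least the integer $\sum\xi(J)$, which is at least $h$. Lemma A.3(b) recovers every $q_a$.

For the last assertion, apply this decoder to the zero word. ∎

### 2.3 Computing $Fx$ through a lifting scheme

Put $\varpi=1-\omega$. Let $\operatorname{ord}$ be the $\varpi$-adic valuation of $\mathbb K$, and let $R=\{\alpha\in\mathbb K:\operatorname{ord}\alpha\ge0\}$. By Lemma A.2, $R/\varpi R=\mathbb F_p$, and $\omega$ reduces to $1$. Congruences are taken in $R$.

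Call $P\in\mathcal O[X]$ *admissible* if it is monic of degree $s$ and $P\equiv(X-1)^s\pmod\varpi$. For every $s$-sparse $z$, the sequence $Fz$ is annihilated by an admissible polynomial. Indeed, take $\prod_j(X-\omega^j)$ over any $s$-set containing the support of $z$.

**Lemma 2.3.1.** *If $z\in\mathbb K^n$ is nonzero and $s$-sparse, then the minimum of $\operatorname{ord}(Fz)(t)$ over $t\in[n]$ is attained on $G$. Consequently $F_{G,S}$ has full column rank.*

**Proof:** Multiply $z$ by a power of $\varpi$ so that the minimum is $0$. The reduction of $Fz$ is then a nonzero element of $\mathcal C$, and by Lemma 2.2.1 it does not vanish on $G$. This gives full column rank over $\mathbb K$, and hence over $\mathbb C$. ∎

Now assume $b\in\mathcal O^\Lambda$. Then $x\in\mathbb K^n$, because $x|_S$ is the unique solution of a linear system over $\mathbb K$. By Lemma 2.3.1, $u:=Fx$ lies in $R^n$.

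**Lifting scheme 2.1.** Start with $u_0=0\in\mathcal O^n$. Obtain $u_{N+1}$ from $u_N$ as follows.

1. *Fit.* Find any admissible $P_N$ with $P_Nu_N\equiv0\pmod{\varpi^N}$.
2. *Extend.* Define $w_N\in\mathcal O^n$ by $w_N(t)=u_N(t)$ for $t<s$ and the exact recurrence $P_Nw_N=0$.
3. *Decode.* For $t\in\Lambda$, take the residue of $(b(t)-w_N(t))/\varpi^N$ if this quotient lies in $R$, and take $0$ otherwise. Apply Lemma 2.2.1 to this word to obtain $y_N$.
4. *Update.* Lift $y_N$ to $\{0,\dots,p-1\}^n$ and set $u_{N+1}=w_N+\varpi^Ny_N$. Reduce its integer coordinates modulo $p^{N+1}$.

**Theorem 2.3.1.** *Every step can be carried out, and $u_N\equiv u\pmod{\varpi^N}$ for all $N$. The time needed to compute $u_N$ is polynomial in $n$, $N$ and the bit length of $b$.*

**Proof:** The congruence holds for $N=0$. Assume it for $N$, and let $P$ be an admissible polynomial annihilating $u$. Then $P$ is a valid choice in step 1, so some $P_N$ exists.

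Since $P_N$ is monic, induction on $t$ gives $w_N\equiv u_N\equiv u\pmod{\varpi^N}$. Hence

$$d=(u-w_N)/\varpi^N\in R^n.$$

The polynomials $P_N$ and $P$ may differ, but their product annihilates both $u$ and $w_N$, and so it annihilates $d$. Since $PP_N\equiv(X-1)^{2s}\pmod\varpi$, the reduction of $d$ lies in $\mathcal C$. The word in step 3 agrees with this reduction on $G$. Thus $y_N\equiv d\pmod\varpi$. As $\varpi$ divides $p$, step 4 gives $u_{N+1}\equiv u\pmod{\varpi^{N+1}}$.

For the running time, write $P_N=(X-1)^s+\varpi\sum_{i<s}a_iX^i$. Step 1 asks for $a_i,g_t\in\mathcal O$ with

$$((X-1)^su_N)(t)+\varpi\sum_{i<s}a_iu_N(t+i)=\varpi^Ng_t,\qquad0\le t<n-s.$$

In the power basis this is a system of linear equations over $\mathbb Z$. Its size is polynomial in $n$ and $N$, because the coordinates of $u_N$ are smaller than $p^N$. Lemma A.3(a) solves it in polynomial time. Each of the at most $n$ recurrence steps in step 2 adds polynomially many bits. Step 3 consists of arithmetic in $\mathbb K$, integrality tests and Lemma 2.2.1. The reduction in step 4 prevents sizes from accumulating across rounds. ∎

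### 2.4 Recovering $x$ from finitely many digits

**Theorem 2.4.1.** *If $(G,E)$ is decodable and $b\in\mathcal O^\Lambda$ satisfies (1.1), then $x$ can be computed exactly in time polynomial in $n$ and the bit length of $b$.*

**Proof:** Let $B$ be one plus the sum of the absolute values of the integer coordinates of $b$. It bounds all conjugates of all entries of $b$. For the analysis, choose $G_0\subseteq G$ such that $F_{G_0,S}$ is square and invertible, and let $\Delta\in\mathcal O$ be its determinant.

By Cramer's rule, $\Delta x_j$ is a determinant for each $j\in S$. By the Schur complement formula, so is $\Delta f(t)$ for each $t\in E$. These determinants have order at most $s+1$. One column consists of entries of $b$, and all other entries are roots of unity. They therefore lie in $\mathcal O$, and their conjugates are bounded by $(s+1)!B$. Since $\operatorname{ord}\Delta\ge0$, Lemma A.2 shows that every nonzero $x_j$ or $f(t)$ has valuation at most

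$$N_1=\lceil n\log_2((s+1)!B)\rceil.$$

Also $\operatorname{ord}n\le n^2$. Run the scheme up to $N=N_1+n^2+1$. Since $nx_j=\sum_tu(t)\omega^{-jt}$, we have

$$x_j\ne0\iff\sum_tu_N(t)\omega^{-jt}\not\equiv0\pmod{\varpi^N},$$

$$f(t)\ne0\iff b(t)\not\equiv u_N(t)\pmod{\varpi^N}.$$

Both supports are now known. The rows on which $f$ vanishes include $G$, so by Lemma 2.3.1 a linear system over $\mathbb K$ determines $x$. ∎

**Proof of Theorem 1.1:** By Theorem B.1 we may assume that $(G,E)$ is decodable. This event does not involve $x$ or $f$.

Compute the $b_i$ and $\mu_i$ of Lemma 2.1.2. Each $b_i$ lies in $W$, so $b_i=F_\Lambda x^{(i)}+f^{(i)}$ with supports in $S$ and $E$ respectively. Theorem 2.4.1 computes $x^{(i)}$. Output $x'=\sum_i\mu_ix^{(i)}$. Then $x'-x$ is supported in $S$, and

$$F_G(x'-x)=\Big(\sum_i\mu_ib_i-b\Big)\Big|_G.$$

In case (a) the right side is zero. So $x'=x$, and $f=b-F_\Lambda x$.

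In case (b) the right side is bounded by $2^{n^{O(1)}}\eta$. Take $G_0$ and $\Delta$ as above. Lemma A.2 gives $|\Delta|\ge(s!)^{-n}$, so the entries of $F_{G_0,S}^{-1}$ have modulus at most $(s!)^{n+1}$. The error bound follows. ∎

### 2.5 Proof of Theorem 1.2

Compute the $b_i$ of Lemma 2.1.2, and let $V\subseteq\mathbb K^\Lambda$ be their $\mathbb K$-span. The algorithm outputs $\{t\in\Lambda:e_t\in V\}$, which is found by linear algebra.

Suppose $t\in E$ and $e_t\notin V$. Then some $a\in\mathbb K^\Lambda$ with $a_t\ne0$ annihilates every $b_i$, and hence $a\cdot b=0$. For each fixed $a$ with $a_t\ne0$ this has probability zero, since $f(t)$ is non-atomic given the other entries. The set $\mathbb K^\Lambda$ is countable, so almost surely the output contains $E$.

Suppose $t\in G$ and $e_t\in V\subseteq W$. Then some $z$ supported in $S$ has $F_Gz=e_t|_G$, so $F_{G\setminus\{t\},S}$ is not injective. Put $g=m-k$. A uniform $(g-1)$-subset of $[n]$ can be coupled to contain $g-1$ independent uniform draws. Order $G$ randomly, apply Lemma A.5(a), and take a union bound over the deleted position. The probability that such a $t$ exists is at most $2sg\,e^{-3(g-1)/(32s)}\le1/n$.

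So the output equals $E$ with probability at least $1-1/n$. Finally, $G$ is a uniform $g$-subset of $[n]$, and Lemma A.4 applies to it. ∎

## Appendix A. Preliminary lemmas

**Lemma A.1 ([12, Proposition 1.39]).** *Given $y\in\mathbb Q^d$ and a rational $0<\kappa<1$, one can find in polynomial time $v\in\mathbb Z^d$ and an integer $1\le q\le2^{d(d+1)/4}\kappa^{-d}$ with $\|v-qy\|_\infty\le\kappa$.*

**Lemma A.2 ([20, Chapters 1–2]).** *Let $n$ be a power of $p$. Then $\mathcal O$ is the ring of integers of $\mathbb K$, $\mathcal O/\varpi\mathcal O=\mathbb F_p$, and $p\mathcal O=\varpi^{\varphi(n)}\mathcal O$. If $0\ne\alpha\in\mathcal O$ has all conjugates bounded by $B\ge1$, then $\operatorname{ord}\alpha\le n\log_2B$ and $|\alpha|\ge B^{-n}$.*

The last two bounds hold because the norm of $\alpha$ is a nonzero integer divisible by $p^{\operatorname{ord}\alpha}$.

**Lemma A.3.** *(a) ([11]) An integer solution of a system of linear equations over $\mathbb Z$ can be found in polynomial time, if one exists.*

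*(b) (Reed–Solomon decoding [21]) Suppose values are given at distinct points of $\mathbb F_p$. A polynomial of degree less than $h$ whose agreements with these values outnumber its disagreements by at least $h$ is unique, and can be found in polynomial time.*

**Lemma A.4 ([3, Theorem 1.3]).** *If $x$ is a fixed $s$-sparse vector and $\Lambda$ is uniform of size at least $Cs\ln n$, then $x$ is the unique solution of (0.1) with probability at least $1-C/n$.*

**Lemma A.5 ([5, Theorems 12.12, 12.31 and 6.13]).** *In (a) and (b), let $A$ consist of $g$ independent uniform rows of $F$, divided by $\sqrt g$.*

*(a) A fixed set of at most $s$ columns of $A$ is dependent with probability at most $2se^{-3g/(32s)}$.*

*(b) If $g\ge Cs\ln^4n$, the restricted isometry constant satisfies $\delta_{2s}(A)\le1/20$ with probability at least $1-n^{-\ln^3n}$.*

*(c) Any matrix $A$ with $\delta_{2s}(A)\le1/10$ satisfies $\|z_S\|_1\le\frac18\|z\|_1+2\sqrt s\,\|Az\|_2$ for all $z$ and all $|S|\le s$.*

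## Appendix B. Bounding the probability of decodability

**Theorem B.1.** *Under the hypotheses of Theorem 1.1, $(G,E)$ is decodable with probability at least $1-\varepsilon$.*

**Proof:** Constants here depend on $\gamma$. Put

$$\gamma'=\frac{1+2\gamma}4\in(\gamma,\tfrac12),\qquad\rho=\frac{\gamma'}{1-\gamma'},\qquad\alpha=(1-\sqrt\rho)^2,\qquad\mu=\frac m{pD}.$$

Give the points of $[n]$ independent uniform labels in $[0,1]$. Realize $G$ as the $m-k$ points with the smallest labels, and $E$ as the $k$ points with the largest. Let $G'$ be the set with labels below $(1-\gamma')m/n$, and $E'$ the set with labels above $1-\gamma'm/n$. By Chernoff's bound, $G'\subseteq G$ and $E'\supseteq E$ except with probability $2e^{-cm}$. On this event, passing from $(G,E)$ to $(G',E')$ can only decrease each $\xi(J)$. So it suffices to treat $(G',E')$, for which the cells are independent.

For a cell $J$, write $Z=|G'\cap J|-|E'\cap J|$. Fix a class modulo $D$. We show that it violates Definition 2.2.1 with probability at most $e^{-cm/D}$.

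*Case $\alpha\mu\ge12$.* Since $1-2\sqrt{\gamma'(1-\gamma')}=(1-\gamma')\alpha\ge\alpha/2$,

$$\mathbb P(Z\le0)\le\mathbb E\rho^{Z/2}\le\Big(1-\frac{\alpha m}{2n}\Big)^{n/(pD)}\le e^{-\alpha\mu/2}.$$

As $2s/D\le p/2$, a violation requires more than $p/4$ cells with $Z\le0$. This has probability at most $2^pe^{-\alpha\mu p/8}\le e^{-\alpha m/(16D)}$.

*Case $\alpha\mu<12$.* Let $q_\pm=\mathbb P(\xi=\pm1)$. Given any positive number of samples in a cell, a tie has probability at most $1/2$, and $Z>0$ is at least as likely as $Z<0$. Hence $q_+\ge(1-e^{-\mu})/4\ge c\mu$. Exchanging clean and corrupted samples gives $\mathbb P(Z=-j)=\rho^j\,\mathbb P(Z=j)$, so $q_-\le\rho q_+$. Therefore

$$\mathbb E\rho^{\xi/2}=1-q_+(1-\sqrt\rho)+q_-(\rho^{-1/2}-1)\le1-\alpha q_+.$$

By Markov's inequality, a violation has probability at most $\rho^{-s/D}e^{-\alpha q_+p}$. This is at most $e^{-cm/D}$ when $m\ge C_\gamma s$.

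Summing over the $D$ classes, the total failure probability is at most $3De^{-cm/D}$. By (1.2), this is at most $\varepsilon$. ∎

## Appendix C. Proving Theorem 1.3(a)

As in [4], we compare the $\ell_1$ mass of $Fz$ on clean and corrupted samples. Here only $k$ clean samples are spent on this comparison. Split $G$ at random into $G_1$ of size $k$ and $G_2$ of size $g=m-2k$.

*The set $G_2$.* We claim that $\delta_{2s}(F_{G_2}/\sqrt g)\le1/10$ except with probability $1/(2n)$. By (1.3), either $g\ge Cs^2\ln n$ or $g\ge Cs\ln^4n$.

In the first case, Hoeffding's inequality for sampling without replacement bounds all off-diagonal Gram entries by $1/(20s)$ with the required probability. The claim follows by Gershgorin's theorem.

In the second case, note that $(\delta_{2s}-1/20)_+$ is at most $2s$ and is a convex function of the empirical measure of the rows. Its expectation without replacement is at most its expectation with replacement [8, 9]. Lemma A.5(b) and Markov's inequality bound the failure probability by $40sn^{-\ln^3n}\le1/(2n)$.

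Now use Lemma A.5(c), the bound $\|F_{G_2}z\|_2^2\le\|z\|_1\|F_{G_2}z\|_1$, and $2\sqrt{ab}\le a/8+8b$. With $\theta=16s/g$, they give

$$2\|z_S\|_1\le\tfrac12\|z\|_1+\theta\|F_{G_2}z\|_1\qquad\text{for all }z\text{ and all }|S|\le s. \tag{C.1}$$

*The sets $E$ and $G_1$.* Put

$$M=\sup_{\|z\|_1\le1}\big(\|F_Ez\|_1-\|F_{G_1}z\|_1\big).$$

Match $E$ with $G_1$ at random, and condition on the unordered pairs $\{t_i,t_i'\}$. The expression in the supremum becomes $\sum_i\sigma_i(|Fz(t_i)|-|Fz(t_i')|)$, with independent uniform signs $\sigma_i$.

Use the identity $|w|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{i\phi}w)|\,d\phi$ and the Rademacher contraction principle. They give

$$\mathbb E\sup_{\|z\|_1\le1}\sum_i\sigma_i|Fz(t_i)|\le C\,\mathbb E\max_j\Big|\sum_i\sigma_i\omega^{jt_i}\Big|\le C\sqrt{k\ln n},$$

and likewise for the $t_i'$. Changing one sign changes $M$ by at most $2$. By the bounded differences inequality, $M\le C\sqrt{k\ln n}$ except with probability $1/(2n)$. Then (1.3) gives $\theta M\le1/4$.

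On both events, replacing $x$ by $x+z$ increases the objective of (0.2) by at least

$$\|z\|_1-2\|z_S\|_1+\theta\|F_{G_2}z\|_1-\theta M\|z\|_1\ge\tfrac14\|z\|_1.\qquad∎$$

## Appendix D. Proving Theorem 1.3(b) and (c)

**Small weights.** Let $L=\lceil s/2\rceil$. Define $x^\star_j=1-|j|/L$ for $|j|<L$, with indices modulo $n$, and $x_j^\star=0$ otherwise. This vector is $s$-sparse and $\|x^\star\|_1=L$. Its transform is the Fejér kernel

$$Fx^\star(t)=\frac1L\Big|\sum_{j=0}^{L-1}\omega^{jt}\Big|^2,$$

which is nonnegative and has mean $1$. By Markov's inequality, $\|F_\Lambda x^\star\|_1\le100m$ with probability at least $0.99$. If $x^\star$ is a minimizer, comparison with $z=0$ gives

$$L+\theta\|f\|_1\le\theta\|F_\Lambda x^\star\|_1+\theta\|f\|_1.$$

So $\theta\ge s/(200m)$, which proves (b).

**Large weights.** Write $f(t)=\sigma_t$ for $t\in E$. We show that, with probability at least $0.95$, every weight for which $x^\star$ is a minimizer satisfies

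$$\theta\le C/\sqrt{k\ell}. \tag{D.1}$$

Together with (b), this proves (c).

Suppose $x^\star$ is a minimizer and $F_Gz=0$. Perturbing $x^\star$ by a small positive multiple of $z$ gives

$$\theta\operatorname{Re}\sum_{t\in E}\sigma_tFz(t)\le\|z\|_1. \tag{D.2}$$

First take $z$ with $Fz=\sigma$ on $E$ and $Fz=0$ elsewhere. Parseval's identity gives $\|z\|_1\le\sqrt k$, so $\theta\le k^{-1/2}$. We may therefore assume that $\ell$ exceeds a large absolute constant.

We use a Riesz product, in the manner of Salem and Zygmund [17], and then remove its Fourier coefficients on $G$. Put

$$\beta=\sqrt{\ell/(2k)}<1,\qquad c_{jt}=\cos(2\pi jt/n),\qquad r_j=\frac1n\prod_{t\in E}(1+\beta\sigma_tc_{jt})\ge0.$$

Also put $\zeta=me^{\ell/2}/n$. Since $e^\ell\le en/m$, we have $\zeta\le e^{1-\ell/2}$, which is as small as we wish.

*The mass of $r$.* We have $\mathbb Er_j=1/n$. Average first over the signs, and then over $E$ using Maclaurin's inequality:

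$$n^2\,\mathbb E\,r_jr_{j'}=\mathbb E\prod_{t\in E}(1+\beta^2c_{jt}c_{j't})\le\Big(1+\frac{\beta^2}n\sum_{t\in[n]}c_{jt}c_{j't}\Big)^k.$$

The right side equals $1$ unless $j'\equiv\pm j$, and it is always at most $e^{\ell/2}$. Hence

$$\mathbb E\|r\|_1=1,\qquad\operatorname{Var}\|r\|_1\le2\zeta,\qquad m\,\mathbb E\|r\|_2^2\le\zeta. \tag{D.3}$$

*The correction on $G$.* Define $r'$ by $Fr'=1_G\cdot Fr$. Given $E$ and the signs, each $t\notin E$ lies in $G$ with probability $(m-k)/(n-k)\le m/n$. By Cauchy–Schwarz and Parseval,

$$\mathbb E\|r'\|_1^2\le\mathbb E\sum_{t\in G}|Fr(t)|^2\le m\,\mathbb E\|r\|_2^2\le\zeta. \tag{D.4}$$

The vector $z=r-r'$ satisfies $F_Gz=0$ and $F_Ez=F_Er$.

*The correlation with the signs.* Let $Y_j=\sum_{t\in E}\sigma_tc_{jt}$, so that

$$\operatorname{Re}\sum_{t\in E}\sigma_tFz(t)=\sum_jr_jY_j.$$

Fix $j$, and change the probability measure by the density $nr_j$. Then $E$ remains uniform. Given $E$, the signs are independent with means $\beta c_{jt}$. The average of $c_{jt}^2$ over $t\in[n]$ is at least $1/2$, so $Y_j$ has mean at least $\beta k/2$. Its variance is at most $k+\beta^2\operatorname{Var}\big(\sum_{t\in E}c_{jt}^2\big)\le2k$. Returning to the original measure and summing over $j$,

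$$\mathbb E\sum_jr_j\,(\beta k/2-Y_j)_+\le\sqrt{2k}. \tag{D.5}$$

Apply Chebyshev's and Markov's inequalities to (D.3)–(D.5). With probability at least $0.95$, we have $\frac12\le\|r\|_1\le2$, $\|r'\|_1\le1$, and

$$\sum_jr_jY_j\ge\beta k/4-100\sqrt{2k}\ge\beta k/8.$$

The last step uses that $\ell$ is large. Now (D.2) gives $\theta\le24/(\beta k)$, which is (D.1). ∎

## References

[1] B. Adcock, A. Bao, J. Jakeman, A. Narayan, Compressed sensing with sparse corruptions: fault-tolerant sparse collocation approximations, *SIAM/ASA J. Uncertain. Quantif.* 6 (2018).

[2] A. Bandeira, M. Lewis, D. Mixon, Discrete uncertainty principles and sparse signal processing, arXiv:1504.01014.

[3] E. Candès, J. Romberg, T. Tao, Robust uncertainty principles, *IEEE Trans. Inf. Theory* 52 (2006).

[4] X. Chen, A. De, Reconstruction under outliers for Fourier-sparse functions, SODA 2020, arXiv:1907.04274.

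[5] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[6] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* 7 (1987).

[7] D. Gamarnik, E. Kızıldağ, I. Zadik, Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection, arXiv:1910.10890.

[8] D. Gross, V. Nesme, Note on sampling without replacing from a finite collection of matrices, arXiv:1001.2738.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).

[10] E. Kaltofen, C. Pernet, Sparse polynomial interpolation codes and their decoding beyond half the minimal distance, arXiv:1403.3594.

[11] R. Kannan, A. Bachem, Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix, *SIAM J. Comput.* 8 (1979).

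[12] A. Lenstra, H. Lenstra, L. Lovász, Factoring polynomials with rational coefficients, *Math. Ann.* 261 (1982).

[13] X. Li, Compressed sensing and matrix completion with constant proportion of corruptions, arXiv:1104.1041.

[14] J. Massey, D. Costello, J. Justesen, Polynomial weights and code constructions, *IEEE Trans. Inf. Theory* 19 (1973).

[15] N. Nguyen, T. Tran, Exact recoverability from dense corrupted observations via $\ell_1$ minimization, arXiv:1102.1227.

[16] J. Reeds, N. Sloane, Shift-register synthesis (modulo $m$), *SIAM J. Comput.* 14 (1985).

[17] R. Salem, A. Zygmund, Some properties of trigonometric series whose terms have random signs, *Acta Math.* 91 (1954).

[18] D. Su, Compressed sensing with partially corrupted Fourier measurements, arXiv:1607.04926, version of July 2016.

[19] T. Tao, An uncertainty principle for cyclic groups of prime order, *Math. Res. Lett.* 12 (2005).

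[20] L. Washington, *Introduction to Cyclotomic Fields*, 2nd ed., Springer, 1997.

[21] L. Welch, E. Berlekamp, Error correction for algebraic block codes, US Patent 4,633,470 (1986).
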